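\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,lined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Lap}{\mathrm{Lap}}

\title{A Gaussian Normal Form for Differentially Private Distributed Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private distributed optimization is commonly carried out by adding Gaussian noise to each message and summing the worst-case squared sensitivity-to-noise ratios of the steps. We ask whether this design can do everything that an arbitrary $(\epsilon,\delta)$-differentially private protocol can do. The answer depends on the order of the sum and the worst case. In the usual order, it can require exponentially more data, already for a linear program shared by two nodes. When the sum is taken first, the design is universal: every private protocol, on any graph and with any interaction, is simulated by Gaussian messages and one noisy stopping rule per node, using a polylogarithmic factor more data. In particular, an inverse polynomial $\delta$ can be made negligible at polylogarithmic cost. The stopping rule can be removed with polynomially more data, regardless of the number of rounds.
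\end{abstract}

\section{Introduction}
\label{sec:intro}

Institutions that hold sensitive records often wish to fit a common model without pooling them. We consider $N$ nodes on a graph that minimize $f(x)=\sum_i f_i(x)$, where only node $i$ has data about $f_i$ and an eavesdropper reads every message. The whole transcript must satisfy differential privacy (DP).

Showkatbakhsh, Karakus and Diggavi \cite{SKD} studied distributed gradient descent in this setting, replacing the Laplace noise of \cite{HMV} by Gaussian noise of variance $M_t^2$. Their Theorem~1 certifies $(\epsilon,\delta)$-DP when
\begin{equation}
\sum_t \frac{\Delta^2(t)}{M_t^2}\le \frac{\epsilon^2}{\epsilon+2\log(2/\delta)},
\label{eq:skd}
\end{equation}
where $\Delta(t)$ is the most that one record can move the $t$-th message, given the earlier messages. The rule does not refer to gradients, so it describes a whole class of algorithms. It is natural to ask for a converse: if some private protocol reaches a given accuracy, does one in this class?

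The proof of \eqref{eq:skd} fixes a pair of neighboring databases and follows a martingale along the transcript. It therefore needs only a bound on the sum for each pair and each transcript. We call this the \emph{per-path} budget, and the left side of \eqref{eq:skd} the \emph{per-step} budget. Our contributions are the following.

\begin{itemize}
\item We prove a converse for the per-path budget. Any $(1,\delta)$-DP protocol with $n$ records per node and inverse polynomial $\delta$ is simulated by Gaussian messages and one sparse-vector test per node, with $n\cdot\mathrm{polylog}$ records (Theorem~\ref{thm:main}). The graph and the number of rounds are unchanged, and the new protocol can have a far smaller $\delta$.
\item We remove the test at polynomial cost, with no dependence on the length of the protocol (Theorem~\ref{thm:noguard}). If each node's entire input is protected, no extra data are needed (Theorem~\ref{thm:node}).
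\item We show that the per-step budget has no such converse. On a two-node linear program solved under pure DP with $n$ records, it requires $2^{\Omega(n)}$ (Theorem~\ref{thm:lower}).
\end{itemize}

The simulations are information-theoretic, and we make no claim about their running time.

\noindent\textbf{Related work.} Steinke \cite{Steinke} asked whether a single curator can perform private selection using only Gaussian queries, and Leeman and Manurangsi \cite{LM} obtained a nearly optimal algorithm. We ask the corresponding question for all tasks, for approximate DP, and for interacting parties.

Normal forms are known for special protocols. Randomized response is universal when each party holds one bit \cite{KOV}. In the non-interactive local model, approximate DP reduces to pure DP \cite{BNS}. Joseph et al.\ \cite{JMNR} reduce fully interactive local protocols to sequential ones, at a cost that can grow linearly with the number of rounds. Joseph, Mao and Roth \cite{JMR} separate these two models exponentially using the hidden layers game of \cite{GKR}. Theorem~\ref{thm:lower} carries their example to two nodes that may compute arbitrary functions of many records. For a single curator, Bun et al.\ \cite{Stable} reduce $\delta$ through replicability, which squares the sample size. We know of no earlier general normal form for interactive protocols with many records per node.

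Several tools are borrowed. The sufficiency of per-path budgets is known from fully adaptive composition \cite{FZ,ST,KTH}. Noisy repetition of bits and joint rejection sampling come from interactive compression \cite{BBCR}. Searching for stable subsets of a database appears in \cite{KL,Ghazi}, and \cite{Ghazi} takes a union bound over deletions. Stopping near instability is the idea of propose-test-release \cite{DL}. The new difficulty is that stable subsets keep disappearing as the conversation proceeds, and a node cannot foresee which will survive.

\noindent\textbf{Paper organization.} Section~\ref{sec:background} defines the model and the simulation. Section~\ref{sec:results} states the results, Section~\ref{sec:analysis} proves the simulation theorems, and Section~\ref{sec:example} proves the separation. Section~\ref{sec:conclusion} concludes. The lemmas are proved in the Appendix.

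\section{Background and Problem Formulation}
\label{sec:background}

\subsection{Differential Privacy}

Records lie in a finite universe $\D$ with $|\D|\ge2$. Two databases of equal length are neighbors, written $z\sim z'$, if they differ in at most one position.

\begin{definition}
A protocol is $(\epsilon,\delta)$-DP if $P(F)\le e^\epsilon P'(F)+\delta$ for every event $F$, whenever $P$ and $P'$ are the laws of the transcript before and after one node's database is replaced by a neighbor. It is $\rho$-zCDP \cite{BS} if the R\'enyi divergence of every order $\alpha>1$ between such laws is at most $\rho\alpha$.
\end{definition}

For $(\epsilon,\delta)$-DP it suffices that the privacy loss $\log(dP/dP')$ exceed $\epsilon$ with $P$-probability at most $\delta$. We also use the sparse-vector test.

\begin{proposition}[{\cite[Theorem 3.23]{DR}}]
\label{prop:svt}
Let $g_1,g_2,\dots$ be queries of sensitivity $1$ and $\tau$ a threshold. Draw $\theta\sim\Lap(2/\epsilon_0)$ and $\nu_t\sim\Lap(4/\epsilon_0)$ independently. Reporting the first $t$ with $g_t+\nu_t\ge\tau+\theta$, or that there is none, is $(\epsilon_0,0)$-DP.
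\end{proposition}

\subsection{Problem Formulation}

Node $i$ holds a database $D_i$. At step $t$, a node $i(t)$ fixed in advance broadcasts to its neighbors. The \emph{view} of a node consists of the messages it has sent or heard.

In a \emph{general protocol} $\Pi$ there are $T$ steps. Each message is one bit, computed from the speaker's database, view and private coins. Longer messages and simultaneous broadcasts occupy several steps. The output is a function of the transcript.

\noindent\textbf{Adversary model.} The adversary sees the full transcript and has unlimited computing power. The coins of different nodes are independent, so there are no shared secrets. Only the transcript as a whole is assumed private.

In a \emph{Gaussian protocol}, node $i=i(t)$ broadcasts
\[
y(t)=x_t(D_i)+M_t\,\xi(t).
\]
Here $x_t(D_i)$ is a vector determined by $D_i$ and the view, and the $\xi(t)$ are independent standard Gaussian vectors. Along a fixed transcript, define for node $i$
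\[
V_t(z,z')=\sum_{s\le t:\ i(s)=i}\frac{\|x_s(z)-x_s(z')\|^2}{M_s^2}.
\]
Let $\Delta(t)$ be the supremum of $\|x_t(z)-x_t(z')\|$ over all views and all $z\sim z'$.

\begin{definition}[Budgets]
The protocol has per-step budget $B$ if $\sum_{t:\,i(t)=i}\Delta^2(t)/M_t^2\le B$ for each $i$. It has per-path budget $B$ if $V_t(z,z')\le B$ for every node, every $t$, every transcript and all $z\sim z'$.
\end{definition}

\begin{definition}[Guard]
An $(R,\epsilon_0)$-guarded Gaussian protocol also has gauges $g_t(z)\in[0,R]$. They are determined by the speaker's database and view, and have sensitivity $1$. Before each of its steps, a node feeds $g_t(D_i)$ to its own copy of the test in Proposition~\ref{prop:svt}, with $\tau=R/2$. Once the test fires, the node sends only $\bot$. The per-path condition $V_t(z,z')\le B$ is required only when $g_t(z)<R$.
\end{definition}

An \emph{$n$-subsample} of a database is the list of its records at $n$ distinct, uniformly random positions.

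\begin{definition}[Simulation]
Let $\Pi$ use $n$ records per node. A protocol $\Gamma$ with $m\ge n$ records per node $\beta$-simulates $\Pi$ if the following holds for some fixed decoding map. For all databases, the decoded transcript of $\Gamma$ is within total variation distance $\beta$ of the transcript of $\Pi$ run on independent $n$-subsamples.
\end{definition}

\subsection{Overview of the algorithm}

Fix $\Pi$, an odd integer $r$, and integers $R\ge1$ and $m\ge36Rn$.

\noindent\textbf{Stage I: imitating $\Pi$.} We may assume that each node draws each bit afresh from its conditional law given the node's database and view, chosen arbitrarily on impossible views. This leaves the law of the transcript unchanged.

Define $\Pi^\circ$ as follows. The speaker draws a bit as in $\Pi$ and sends $r$ copies of it, each flipped independently with probability $1/4$. All nodes, including the speaker, continue as if the majority had been sent. From now on $t$ indexes the $rT$ steps of $\Pi^\circ$.

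Fix node $i$. For $S\in\D^n$ and a history $h$, let $w_S(h)$ be the product of the conditional probabilities of node $i$'s bits in $h$ when it holds $S$. The probability of $h$ is the product of these weights over the nodes.

For $z\in\D^m$, let $z\setminus A$ be $z$ with the positions in $A$ left blank. We call it a \emph{partial database} if $|A|\le2R+1$. For a partial database $E$, let $w_E$ be the mean of $w_S$ over the $n$-subsamples $S$ of its non-blank entries. At a step $t$ of node $i$ with history $h$, put
\[
p_t^E=w_E(h1)/w_E(h)\in[1/4,\,3/4].
\]
If every node sends $1$ with probability $p_t^{D_i}$, the transcript has exactly the law of $\Pi^\circ$ on independent subsamples. We call this the \emph{ideal run}.

\noindent\textbf{Stage II: enforcing the budget.} Let
\[
U_t(E,E')=\sum_{s\le t:\ i(s)=i}\big(p_s^E-p_s^{E'}\big)^2,
\]
and, for a target error $\beta$, set
\begin{equation}
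\Lambda=\log\frac{8Nm}{\beta},\qquad q=\frac{2^{17}R^3\Lambda n^2}{m^2}.
\label{eq:q}
\end{equation}
Call $E$ \emph{safe at time $t$} if $U_t(E',E'')\le q$ for all partial databases $E',E''$ obtained from $E$ by blanking zero or more positions. Safety at time $t$ is known before step $t$. It is preserved by further blanking, and once lost it is never regained. The gauge is
\[
g_t(z)=\min\big(\{R\}\cup\{|A|: z\setminus A\text{ is safe at time }t\}\big).
\]
Let $\mathcal C_t(z)=\{z\}$ if $z$ is safe at time $t$. Otherwise let $\mathcal C_t(z)$ consist of the safe $z\setminus A$ with $1\le|A|\le R$. Define $\bar p_t(z)$ as the average of $p_t^E$ over $E\in\mathcal C_t(z)$, or $1/2$ if this set is empty.

\begin{algorithm}[t]
Draw $\theta\sim\Lap(2/\epsilon_0)$\;
\For{each step $t$ with $i(t)=i$}{
Read positive messages in the view as $1$, others as $0$\;
Draw $\nu_t\sim\Lap(4/\epsilon_0)$\;
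\eIf{$g_t(D_i)+\nu_t\ge R/2+\theta$}{send $\bot$ from now on\;}
{broadcast $y(t)=\Phi^{-1}(\bar p_t(D_i))+\xi(t)$\;}
}
\caption{The simulation at node $i$.}
\label{alg}
\end{algorithm}

In Algorithm~\ref{alg}, $y(t)$ is positive with probability $\bar p_t(D_i)$. A bit of $\Pi$ is decoded as the majority of $r$ signs. Everything node $i$ computes depends only on its database and view, and the $r$ messages that replace a bit can be sent together. Thus no new links or communication rounds are needed.

\noindent\textbf{Notation.} Logarithms are natural, and $C,c>0$ are absolute constants. $\Phi$ is the standard normal distribution function. The normal density exceeds $0.317$ between the quartiles, so
\begin{equation}
\big(\Phi^{-1}(p)-\Phi^{-1}(p')\big)^2\le10\,(p-p')^2
\label{eq:lip}
\end{equation}
for $p,p'\in[1/4,3/4]$.

\section{Main results}
\label{sec:results}

We begin with the privacy guarantee. Its proof is the martingale argument of \cite{SKD}; see also \cite{FZ}.

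\begin{proposition}
\label{prop:cert}
Let $\delta\in(0,1)$ and $\epsilon_B=B/2+\sqrt{2B\log(1/\delta)}$.

(a) A Gaussian protocol with per-path budget $B$ is $B/2$-zCDP and $(\epsilon_B,\delta)$-DP.

(b) An $(R,\epsilon_0)$-guarded Gaussian protocol with $T'$ steps and per-path budget $B$ is $(\epsilon_0+\epsilon_B,2\delta)$-DP if $R\ge16\log(2T'/\delta)/\epsilon_0$.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

The hypotheses are deterministic inequalities that hold on every transcript. An $(\epsilon,\delta)$-DP protocol, in contrast, may publish all its data with probability $\delta$. Our main theorem says that the hypotheses nevertheless cost very little.

\begin{theorem}
\label{thm:main}
Let $\Pi$ be a $(1,\delta)$-DP general protocol with $N$ nodes, $n$ records per node and $T$ bits. Let $\epsilon'\in(0,1]$ and $\delta',\beta\in(0,1/2]$, and put
\[
L=\log\frac{nNT}{\epsilon'\delta'\beta},\qquad
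m=\Big\lceil\frac{CnL^{7/2}}{\epsilon'^{\,3}}\Big\rceil .
\]
There is a guarded Gaussian protocol on the same graph, with $m$ records per node and $O(TL)$ scalar messages, that $(\beta+2Nm\delta)$-simulates $\Pi$ and is certified $(\epsilon',\delta')$-DP by Proposition~\ref{prop:cert}(b).
\end{theorem}

\begin{corollary}
Let the nodes have independent data, with the records of node $i$ drawn i.i.d.\ from $\mathcal P_i$. Let $f_i(x)=\E_{d\sim\mathcal P_i}\,l(x;d)$, and let $x^*$ minimize $\sum_if_i$ over a bounded set $\mathcal X$. If $\Pi$ outputs $\hat x\in\mathcal X$ with $\E\|\hat x-x^*\|^2\le\alpha$, then the protocol of Theorem~\ref{thm:main} has mean-squared error at most
\[
\alpha+(\beta+2Nm\delta)\,\mathrm{diam}(\mathcal X)^2 .
\]
\end{corollary}
\begin{proof}
A subsample of i.i.d.\ records is i.i.d., and the squared error lies in $[0,\mathrm{diam}(\mathcal X)^2]$.
\end{proof}

\begin{remark}
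The same argument applies to any bounded risk. Hence, for every distributed learning task, a guarantee with $\delta\ll1/(Nm)$ can be upgraded to any $\delta'$ at a cost in data that is polylogarithmic in $nNT/\delta'$.
\end{remark}

We next remove both the guard and the dependence on $T$.

\begin{theorem}
\label{thm:noguard}
Let $\Pi$ be as in Theorem~\ref{thm:main}. Put $I=n$ if $\delta=0$, and $I=n\lceil\log|\D|\rceil$ otherwise. Let $B\in(0,1]$, $\beta\in(0,1/2]$, and
\[
L=\log\frac{2NI}{\beta B},\qquad
m=\Big\lceil\frac{Cn(I+L)L}{B^{3/2}}\Big\rceil .
\]
There is an unguarded Gaussian protocol on the same graph, with $m$ records per node and per-path budget $B$, that $(\beta+2Nm\delta)$-simulates $\Pi$.
\end{theorem}

\begin{remark}
Without a guard, $m$ must grow with $|\D|$ when $\delta>0$. Under $(1,\delta)$-DP, $O(\log(1/\delta))$ copies of a record suffice to announce it. A $B/2$-zCDP transcript carries at most $Bm^2/2$ nats about $m$ records \cite{BS}, so the same task needs $Bm^2=\Omega(\log|\D|)$. As $T=O(\log|\D|)$ here, the guard cannot be dropped from Theorem~\ref{thm:main}.
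\end{remark}

The sensitivity bound in \cite{SKD} allows all of $f_i$ to change. This corresponds to $n=1$, where no subsampling is needed.

\begin{theorem}
\label{thm:node}
Let $\Pi$ be $(\epsilon,\delta)$-DP with $n=1$ and $0<\epsilon\le1/3$, and let $\beta\in(0,1/2]$. There is an unguarded Gaussian protocol with $m=1$ and per-path budget $C\epsilon^2\log(N/\beta)$ that $(\beta+4N\delta/\epsilon)$-simulates $\Pi$.
\end{theorem}

Finally, Theorem~\ref{thm:noguard} fails for the per-step budget.

\begin{theorem}
\label{thm:lower}
For every large $k$ there is a class of two-node problems, with linear losses in $[0,1]$ on a simplex, with the following properties.

(a) A $(1,0)$-DP protocol with $8k$ records per node has expected excess objective at most $2^{1-k}$ on the class.

(b) If an unguarded Gaussian protocol with $m$ records per node and per-step budget $B$ has expected excess objective at most $1/4$ on the class, then $Bm^2\ge c\,2^{k/3}$.
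\end{theorem}

By Theorem~\ref{thm:noguard}, per-path budget $1$ achieves excess $1/4$ on this class with $O(k^2\log k)$ records.

\section{Privacy and Accuracy Analysis}
\label{sec:analysis}

We use three auxiliary facts. Throughout, $\eta=Te^{-r/8}$.

\begin{lemma}
\label{lem:soft}
For all inputs, the decoded transcript of $\Pi^\circ$ is within total variation distance $\eta$ of that of $\Pi$. If two inputs satisfy $P(F)\le e^\epsilon P'(F)+\delta$ for all $F$ under $\Pi$, they satisfy it under $\Pi^\circ$ with $\delta+(1+e^\epsilon)\eta$ in place of $\delta$.
\end{lemma}

\begin{lemma}
\label{lem:prefix}
Let $P,P'$ be laws on bit strings of a fixed length, with $P(F)\le e^\epsilon P'(F)+\delta$ for all $F$. For $\kappa>e^\epsilon$, the event that some prefix $h$ has $P(h)>\kappa P'(h)$ has probability at most $\delta/(1-e^\epsilon/\kappa)$ under both laws.
\end{lemma}

\begin{lemma}
\label{lem:confine}
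Let the $t$-th of finitely many bits equal $1$ with conditional probability $p_t$, where $p_t,p_t'\in[1/4,3/4]$ are determined by the earlier bits. Let $Z_0$ be a constant. Let $Z_t/Z_{t-1}$ be $p'_t/p_t$ if the bit is $1$, and $(1-p_t')/(1-p_t)$ otherwise. For any interval $J\subset[1/2,\infty)$ of length $\sigma>0$ and any $\lambda>0$,
\[
\PP\Big[Z_t\in J\ \text{for all }t,\ \sum_t(p_t'-p_t)^2>32\sigma^2\lambda\Big]\le2e^{-\lambda}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

The first part of the proof shows that the true databases stay safe. Privacy prevents the transcript from revealing that any given record was subsampled. This statement about single records confines the likelihood ratios of all small deletions simultaneously. We therefore pay $\delta$ only $m$ times per node, although there are $m^{\Theta(R)}$ deletions.

\begin{lemma}
\label{lem:safe}
If $\Pi$ is $(1,\delta)$-DP, then in the ideal run every $D_i$ is safe at all times, except with probability $2Nm(\delta+4\eta)+\beta/4$.
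\end{lemma}

The second part concerns all databases and all histories. Moving to an arbitrary new safe subset after each failure could spend $q$ once for every subset. Averaging over the survivors costs only the logarithm of their number.

\begin{lemma}
\label{lem:path}
Fix any history and $z\sim z'$. Then $|g_t(z)-g_t(z')|\le1$. If $g_t(z)<R$, the sets $\mathcal C_s(z)$ and $\mathcal C_s(z')$ are nonempty for $s\le t$, and
\[
\sum_{s\le t:\ i(s)=i}\big(\bar p_s(z)-\bar p_s(z')\big)^2\le B_1:=36\,qR\log m .
\]
\end{lemma}

By \eqref{eq:q},
\begin{equation}
B_1=O\big(R^4\Lambda^2n^2/m^2\big).
\label{eq:B1}
\end{equation}
Take the least odd $r$ with $\eta\le\beta/(36Nm)$. Put $\epsilon_0=\epsilon'/2$, $\delta_0=\min\{\delta'/2,\beta/(4N)\}$, and
\[
R=\Big\lceil\frac{16}{\epsilon_0}\log\frac{2rT}{\delta_0}\Big\rceil,
\qquad B=\frac{\epsilon'^{\,2}}{32\log(2/\delta')}.
\]
Each of $r$, $\Lambda$ and $\epsilon'R$ is $O(L+\log C)$. So \eqref{eq:B1} gives $B_1/B=O((1+\log C)^6/C^2)$. For a large enough $C$ we have $10B_1\le B$ and $m\ge36Rn$.

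\emph{Privacy.} By Lemma~\ref{lem:path} and \eqref{eq:lip}, Algorithm~\ref{alg} is an $(R,\epsilon_0)$-guarded protocol with per-path budget $B$. Apply Proposition~\ref{prop:cert}(b) with $\delta'/2$ in place of $\delta$. Since $\epsilon_0+B/2+\epsilon'/4\le\epsilon'$, the protocol is $(\epsilon',\delta')$-DP.

\emph{Accuracy.} While $D_i$ is safe, $g_t(D_i)=0$ and $\bar p_t(D_i)=p_t^{D_i}$. By \eqref{eq:laplace}, all Laplace variables of all nodes are smaller than $R/4$ in absolute value, except with probability $N\delta_0\le\beta/4$. In that case no guard fires on a zero gauge. We can thus couple the signs of the messages with the ideal run so that they agree outside this event and the event of Lemma~\ref{lem:safe}. Adding the decoding error, the total variation distance is at most
\[
\eta+2Nm(\delta+4\eta)+\beta/4+\beta/4\le\beta+2Nm\delta .
\]
This proves Theorem~\ref{thm:main}. \hfill$\square$

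\subsection{Proof of Theorem \ref{thm:noguard}}

A node whose gauge grows now fades gradually to a behavior that ignores its data. Let $w_\ast$ be the mean of $w_S$ over all $S\in\D^n$, and $p_t^\ast=w_\ast(h1)/w_\ast(h)$. Choose $r$ so that $\eta\le\beta e^{-n}/(36Nm)$, and set
\[
Q=I+1+2\log(4N/\beta),\qquad R=\big\lceil20\sqrt{Q/B}\,\big\rceil .
\]
Here $Q=O(I+L)$ and $\Lambda=O(L+\log C)$. By \eqref{eq:B1}, a large enough $C$ gives $B_1\le B/625$ and $m\ge36Rn$.

In the rest of the proof, sums run over the steps of node $i$. Define
\begin{align*}
e_t(z)&=\bar p_t(z)-p_t^\ast,\qquad G_t(z)=\Big(\sum_{s\le t}e_s(z)^2\Big)^{1/2},\\
\phi_t(z)&=\big(1-g_t(z)/R\big)\,\psi\big(G_t(z)/\sqrt Q\big),
\end{align*}
where $\psi(u)=\min\{1,\max\{0,2-u\}\}$. The node broadcasts
\[
y(t)=\Phi^{-1}\big(p_t^\ast+\phi_t(D_i)\,e_t(D_i)\big)+\xi(t).
\]
The argument of $\Phi^{-1}$ is a convex combination of numbers in $[1/4,3/4]$.

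\emph{Budget.} Fix a history and $z\sim z'$, and mark the quantities for $z'$ with a prime. The gauges are nondecreasing, and once both equal $R$ the two means coincide. Consider the steps before this happens. On these, Lemma~\ref{lem:path} gives $\sum_t(e_t-e_t')^2\le B_1$. Hence $|G_t-G_t'|\le\sqrt{B_1}$ and
\[
|\phi_t-\phi_t'|\le1/R+\sqrt{B_1/Q}.
\]
If $\phi_t\ne\phi_t'$, then $\min\{G_t,G_t'\}<2\sqrt Q$, and so $G_t\le3\sqrt Q$. The sum of $e_t^2$ over all such steps is therefore at most $9Q$. Now write
\[
\phi_te_t-\phi_t'e_t'=\phi_t'(e_t-e_t')+(\phi_t-\phi_t')e_t .
\]
By the triangle inequality, the Euclidean norm of this sequence is at most
\[
4\sqrt{B_1}+3\sqrt Q/R\le0.31\sqrt B .
\]
By \eqref{eq:lip}, the per-path budget is at most $B$.

\emph{Accuracy.} Consider the ideal run and fix $i$. Let $W_t=w_\ast/w_{D_i}$, evaluated on the first $t$ bits. For $p,p'\in[0,1]$,
\[
\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le1-(p-p')^2/2 .
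\]
It follows that $\sqrt{W_t}\exp\big(\frac12\sum_{s\le t}(p_s^{D_i}-p_s^\ast)^2\big)$ is a supermartingale that starts at $1$. By Markov's inequality, except with probability $\beta/(4N)$,
\begin{equation}
\sum_s(p_s^{D_i}-p_s^\ast)^2\le\log\frac1{W_{rT}}+2\log\frac{4N}{\beta}.
\label{eq:ref}
\end{equation}

If $\delta>0$, then $1/W_{rT}\le|\D|^n\le e^I$ always. Suppose $\delta=0$. Changing all $n$ records of node $i$ changes probabilities under $\Pi$ by a factor of at most $e^n$. Moreover, $1/W_{rT}$ is the likelihood ratio of the ideal run against the run in which node $i$ holds a uniform element of $\D^n$. Lemmas~\ref{lem:soft} and~\ref{lem:prefix}, with $\kappa=2e^n$, show that $1/W_{rT}\le2e^n$ except with probability $2(1+e^n)\eta\le\beta/(4N)$.

In both cases the right side of \eqref{eq:ref} is then at most $Q$. If $D_i$ also stays safe, then $\phi_t(D_i)=1$ throughout and the node follows the ideal run. Summing over the nodes and using Lemma~\ref{lem:safe}, the error is at most
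\[
\eta+2Nm(\delta+4\eta)+\beta/4+\beta/2\le\beta+2Nm\delta .
\]
This proves Theorem~\ref{thm:noguard}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:node}}

Choose $r$ so that $\eta\le\beta\epsilon/(34N)$. Let $p_t^z$ be the conditional probability of a $1$ in $\Pi^\circ$ when the speaker holds $z$. Fix $z_0\in\D$ and put $q_0=800\epsilon^2\log(4N/\beta)$. A node holding $z$ uses the mean $\Phi^{-1}(p_t^z)$ if $U_t(z,z_0)\le q_0$, and $\Phi^{-1}(p_t^{z_0})$ otherwise, with unit noise.

On every history, the sequence of probabilities used for any $z$ is within Euclidean distance $\sqrt{q_0}$ of that for $z_0$. By \eqref{eq:lip}, the per-path budget is at most $40q_0$.

In a run of $\Pi^\circ$, let $Z_t=w_{z_0}/w_{D_i}$. Apply Lemmas~\ref{lem:soft} and~\ref{lem:prefix} in both directions with $\kappa=e^{2\epsilon}$. Since $1-e^{-\epsilon}\ge\epsilon/2$, the process stays in $[e^{-2\epsilon},e^{2\epsilon}]$ except with probability $4(\delta+4\eta)/\epsilon$. This interval lies in $[1/2,\infty)$ and has length at most $5\epsilon$. By Lemma~\ref{lem:confine}, the probability that $Z_t$ stays there and $U_{rT}(D_i,z_0)>q_0$ is at most $\beta/(2N)$. The total error is at most
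\[
\eta+4N(\delta+4\eta)/\epsilon+\beta/2\le\beta+4N\delta/\epsilon .
\]
This proves Theorem~\ref{thm:node}. \hfill$\square$

\section{Example: Distributed Linear Optimization}
\label{sec:example}

We now prove Theorem~\ref{thm:lower}. Consider a complete $2^{4k}$-ary tree. A record is a pair $(a,u)$, where $a$ is a non-leaf layer and $u$ selects one child of each vertex in that layer. A leaf \emph{agrees} with $(a,u)$ if its path from the root takes the selected child at layer $a$.

In the hidden layers game, one player has a record with an even layer and the other has a record with an odd layer. They must output the same leaf, and it must agree with both records.

\begin{proposition}[Ganor, Kol and Raz \cite{GKR}]
\label{prop:gkr}
For every large $k$ there is a depth for which every public-coin protocol that exchanges at most $2^k$ bits loses the game with probability greater than $1/2$ on some input.
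\end{proposition}

Fix this depth. Let $\mathcal X$ be the simplex of distributions on leaves, and let $l(x;d)$ be the mass that $x$ puts on leaves that disagree with $d$. In our class, $\mathcal P_1$ is a point mass on a record with an even layer, and $\mathcal P_2$ is a point mass on a record with an odd layer. The minimum of $f_1+f_2$ is $0$.

\subsection{A private protocol}

The nodes walk down the tree and output the point mass at the leaf they reach. Node $1$ moves at even layers and node $2$ at odd layers. At a vertex $v$ in layer $a$, the mover picks a child $v'$ with probability proportional to $e^{j/2}$, where $j$ counts its records $(a,u)$ with $u(v)=v'$.

Adding or removing one record affects at most one move on any path, by a factor between $e^{-1/2}$ and $e^{1/2}$. Replacing a record does both, so the protocol is $(1,0)$-DP. With $8k$ identical records, each node errs at its own layer with probability at most $2^{4k}e^{-4k}\le2^{-k}$. This proves (a).

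\subsection{The lower bound}

We turn a Gaussian protocol as in (b) into a short protocol for the game. Each player forms a database of $m$ copies of its record. Fix a reference database $z_0\in\D^m$ and let
\[
d_t=\frac{x_t(D_{i(t)})-x_t(z_0)}{M_t},\qquad \sigma_t=\frac{m\Delta(t)}{M_t}.
\]
Then $\|d_t\|\le\sigma_t$ on every view, and $\sum_t\sigma_t^2\le2Bm^2$.

Replace each step with $\sigma_t>1$ by $\lceil\sigma_t^2\rceil$ messages that have the same mean and $\lceil\sigma_t^2\rceil$ times the variance. Their average reproduces the original message. Now every $\sigma_t$ is at most $1$, and the sum of squares is unchanged. Group consecutive steps greedily into $K\le2Bm^2+1$ blocks, each with $\sum\sigma_t^2\le2$. The blocks do not depend on the inputs; this is where the per-step budget is used.

The players sample the blocks in order. Given the past, let $P$ be the true law of the next block. Let $\mu$ be its law when both nodes hold $z_0$, which both players know. Then $dP/d\mu=A_1A_2$, where $A_i$ is the product of the Gaussian likelihood ratios at the steps of node $i$. Player $i$ can evaluate $A_i$. Under $P$, the factor at step $t$ has conditional mean $e^{\|d_t\|^2}\le e^{\sigma_t^2}$, so $\E_PA_i\le e^2$.

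Put $H=150K$. The players draw independent samples from $\mu$ with public coins. Player $i$ accepts a sample with probability $\min\{A_i,H\}/H$, and they keep the first sample that both accept. Each trial costs two bits.

The measure $\min\{A_1,H\}\min\{A_2,H\}\,d\mu$ is dominated by $P$. By Markov's inequality its mass is at least $1-2e^2/H\ge1-15/H$. So the kept sample is within total variation distance $15/H$ of $P$, and a trial succeeds with probability at least $1/(2H^2)$.

Over all blocks, the error is at most $1/10$ and the expected communication is at most $4KH^2$ bits. Stopping after $40KH^2$ bits adds at most $1/10$ to the error. Finally, the players draw a leaf from the output $\hat x$ with public coins. They lose with probability at most $1/4+1/5<1/2$ on every input. Proposition~\ref{prop:gkr} gives $40\cdot150^2K^3>2^k$, which proves (b). \hfill$\square$

\section{Conclusion}
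\label{sec:conclusion}

We proved a converse to the martingale privacy argument of \cite{SKD}. At a constant privacy level, Gaussian messages with a per-path budget and one stopping rule reproduce every private protocol with inverse polynomial $\delta$, up to a polylogarithmic factor in data. Taking the worst case at each step can instead cost exponentially many records.

We have not optimized the powers of $L$ and $1/\epsilon'$ in Theorem~\ref{thm:main}, and we do not know whether the quadratic dependence on $n$ in Theorem~\ref{thm:noguard} is needed. Both theorems simulate the protocol on subsamples. They preserve population risk, while an empirical objective also incurs sampling error.

\appendix

\begin{proof}[Proof of Proposition \ref{prop:cert}]
Let node $i$ hold $z$ under $P$ and $z'\sim z$ under $P'$. Put $d_t=(x_t(z)-x_t(z'))/M_t$. Summing over the steps at which node $i$ sends a Gaussian message, let
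\[
X=\sum_t\langle d_t,\xi(t)\rangle,\qquad V=\sum_t\|d_t\|^2 .
\]
Both $d_t$ and the decision to send are fixed before $\xi(t)$ is drawn. Hence $\E_P\,e^{\lambda X-\lambda^2V/2}=1$ for all $\lambda$. Markov's inequality gives
\begin{equation}
P\big[X>\sqrt{2B\log(1/\delta)},\ V\le B\big]\le\delta .
\label{eq:tail}
\end{equation}

In case (a), the privacy loss is $X+V/2$ and $V\le B$ always. So \eqref{eq:tail} gives $(\epsilon_B,\delta)$-DP. The bound $\E_P\,e^{\lambda(X+V/2)}\le e^{\lambda(\lambda+1)B/2}$ for $\lambda>0$ gives zCDP.

In case (b), node $i$ contributes one more factor to the density of a transcript. It is the probability of the observed outcome of the test, when the test is run on the gauges evaluated along that transcript. These gauges form a fixed list of queries of sensitivity $1$. By Proposition~\ref{prop:svt}, the privacy loss is at most $\epsilon_0+X+V/2$. Also
\begin{equation}
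\begin{split}
\PP\big[\max\{|\theta|,\max_t|\nu_t|\}&\ge R/4\big]\\
&\le e^{-\epsilon_0R/8}+T'e^{-\epsilon_0R/16}\le\delta .
\end{split}
\label{eq:laplace}
\end{equation}
Outside this event the node sends no Gaussian message when $g_t(z)=R$. The budget condition at its last Gaussian message then gives $V\le B$, and \eqref{eq:tail} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:soft}]
Run $\Pi$, and afterwards replace each bit by $r$ noisy copies. The result is a post-processing of the transcript of $\Pi$. It can be coupled with $\Pi^\circ$ so that they agree unless some majority is wrong. By Hoeffding's inequality this has probability at most $Te^{-r/8}=\eta$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prefix}]
Call the event $F$. Splitting it according to the shortest such prefix gives $P'(F)\le P(F)/\kappa$. Thus $P(F)\le(e^\epsilon/\kappa)P(F)+\delta$, and $P'(F)\le P(F)$.
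\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:confine}]
Let $d_t=p_t'-p_t$. The increment $Z_t-Z_{t-1}$ equals $Z_{t-1}d_t/p_t$ or $-Z_{t-1}d_t/(1-p_t)$. It has conditional mean zero and conditional variance at least $4Z_{t-1}^2d_t^2$. Its two possible magnitudes are within a factor $3$ of each other.

Call step $t$ \emph{active} if, for every $u\le t$, we have $Z_{u-1}\in J$ and the smaller possible magnitude at step $u$ is at most $\sigma$. Activity is determined before the step. If $Z$ stays in $J$, all steps are active.

Let $Y$ be the martingale that follows $Z$ on active steps and is frozen afterwards. If step $t$ is active, then $Y_{t-1}\in J$ and the final value $Y_{\rm end}$ is within $3\sigma$ of $J$. Otherwise $Y_{\rm end}=Y_{t-1}$. In both cases $|Y_{\rm end}-Y_{t-1}|\le4\sigma$.

Put $a_t=d_t^2$ on active steps and $a_t=0$ otherwise. Since $J\subset[1/2,\infty)$, $a_t$ is at most the conditional variance of $Y_t-Y_{t-1}$. By orthogonality of increments,
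\[
\E\Big[\sum_{u\ge t}a_u\ \Big|\ \text{first }t-1\text{ bits}\Big]\le16\sigma^2 .
\]
We finish with the classical energy inequality for martingales. For every $j\ge1$,
\[
\E\Big(\sum_ta_t\Big)^j\le j!\sum_{t_1\le\dots\le t_j}\E[a_{t_1}\cdots a_{t_j}]\le j!\,(16\sigma^2)^j .
\]
The second inequality follows by summing over the last index first, since $a_t$ is determined by the first $t-1$ bits. Therefore $\E\exp(\sum_ta_t/(32\sigma^2))\le2$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:safe}]
Generate the ideal run by first drawing the subsamples. Fix node $i$ and a position $j$. Let $P_{\rm in}$ and $P_{\rm out}$ be the laws of the transcript given that $j$ is, or is not, sampled.

In a uniform list of positions that contains $j$, replace $j$ by a uniform unused position. The result is a uniform list that avoids $j$, and the two subsamples are neighbors. By Lemma~\ref{lem:soft},
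\[
P_{\rm in}(F)\le eP_{\rm out}(F)+\delta+4\eta\quad\text{for all }F.
\]
Apply Lemma~\ref{lem:prefix} with $\kappa=2e$. The ideal run is a mixture of these two laws. So, except with probability $2(\delta+4\eta)$, every prefix $h$ satisfies
\begin{equation}
\PP[j\text{ is sampled}\mid h]\le\frac{n}{m-n}\cdot\frac{P_{\rm in}(h)}{P_{\rm out}(h)}\le\frac{6n}{m}.
\label{eq:member}
\end{equation}
Let $\mathcal E$ be the event that \eqref{eq:member} holds for all nodes, positions and prefixes. It fails with probability at most $2Nm(\delta+4\eta)$.

Now fix $i$ and a nonempty $A$ with $|A|\le2R+1$. Let $Z_t$ be the posterior probability, after $t$ bits, that no position in $A$ was sampled. By Bayes' rule the weights of the other nodes cancel, and
\[
Z_t=Z_0\,w_{D_i\setminus A}/w_{D_i}.
\]
Thus $Z$ has the form required by Lemma~\ref{lem:confine}. At the steps of node $i$ we have $p_t=p_t^{D_i}$ and $p_t'=p_t^{D_i\setminus A}$, and elsewhere $p_t'=p_t$.

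On $\mathcal E$, a union bound over $j\in A$ shows that $Z$ stays in $[1-\sigma,1]$, where $\sigma=18Rn/m\le1/2$. Take $\lambda=3R\Lambda$, so that $32\sigma^2\lambda\le q/4$. Then
\[
\PP\big[\mathcal E,\ U_{rT}(D_i,D_i\setminus A)>q/4\big]\le2e^{-3R\Lambda}.
\]
There are at most $Nm^{3R}$ pairs $(i,A)$, and $2Nm^{3R}e^{-3R\Lambda}\le\beta/4$. If $\mathcal E$ holds and none of these events occurs, the triangle inequality gives $U_{rT}(D_i\setminus A,D_i\setminus A')\le q$ for all $i$ and all $|A|,|A'|\le2R+1$. So every $D_i$ is safe throughout.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Let $z$ and $z'$ agree outside position $j$. Suppose $g_t(z)<R$, with witness $A$. Then
\[
z'\setminus(A\cup\{j\})=z\setminus(A\cup\{j\})
\]
is safe at time $t$ and has at most $g_t(z)+1\le R$ blanks. Hence $g_t(z')\le g_t(z)+1$. This inequality is trivial when $g_t(z)=R$, so symmetry proves the first claim. It also follows that $\mathcal C_s(z)$ and $\mathcal C_s(z')$ are nonempty for all $s\le t$.

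Put $\mathcal K_s=\mathcal C_s(z)\times\mathcal C_s(z')$, so that $|\mathcal K_s|\le m^{2R}$. By convexity,
\begin{equation}
\big(\bar p_s(z)-\bar p_s(z')\big)^2\le\frac1{|\mathcal K_s|}\sum_{(E,E')\in\mathcal K_s}\big(p_s^E-p_s^{E'}\big)^2 .
\label{eq:convex}
\end{equation}
Suppose $(E,E')=(z\setminus A,\,z'\setminus A')$ belongs to $\mathcal K_u$. Blanking $A\cup A'\cup\{j\}$ turns both into the same partial database $E_0$, which has at most $2R+1$ blanks. Safety gives $U_u(E,E_0)\le q$ and $U_u(E',E_0)\le q$. Therefore
\begin{equation}
U_u(E,E')\le4q .
\label{eq:pair}
\end{equation}

Cut the steps $s\le t$ at the moments when $z$ and $z'$ cease to be safe. This gives at most three intervals, and within each one $\mathcal K_s$ can only shrink. Fix an interval. List the pairs that occur in it in decreasing order of the last time at which they occur there.

If $u$ is this last time for the $\ell$-th pair, then the first $\ell$ pairs all belong to $\mathcal K_s$ for every $s\le u$ in the interval. So the $\ell$-th pair always has weight at most $1/\ell$ in \eqref{eq:convex}. By \eqref{eq:pair}, its total contribution is at most $4q/\ell$. Summing over the pairs and the three intervals gives
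\[
3\cdot4q\,(1+2R\log m)\le36\,qR\log m. \qedhere
\]
\end{proof}

\end{document}
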